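# The Second-Order Term in the Query Cost of Active De-anonymization Based on Group Memberships

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker holds a noisy scan of a random social network with $m$ users and $n$ groups, and identifies a victim through noisy group membership queries and noiseless identity queries. Shirani, Garg and Erkip showed that $\ln m/I(U;Y)+O(\ln^{2/3}m)$ queries suffice in expectation, and later reduced the remainder to $O(\ln\ln m)$. This paper determines the second-order term. We give a strategy that selects each group according to the current leading candidates, and a converse that allows for arbitrary use of the scanned graph. For strategies that do not repeat a query, the two bounds match up to $o(\ln\ln m)$ for all noise parameters. The second-order term is negative unless the edge probability of the scan is capacity-achieving, and it is expressed through the capacity of an asynchronous channel. When queries may be repeated with fresh noise, the bounds match in several cases, including an exact scan with arbitrary symmetric response noise.

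## I. Introduction

The groups that a person joins on a social network form a fingerprint. Wondracek et al. [5] showed that a malicious website can exploit this. It scans the public membership lists in advance and then probes a visitor's browser history, one group at a time. The number of probes that this takes is a measure of the visitor's privacy.

Shirani, Garg and Erkip [1] formulated the attack on a random bipartite graph. Their main theorem bounds the expected number of queries by $\ln m/I+O(\ln^{2/3}m)$. Here $I=I(U;Y)$ is the mutual information between a scanned membership and the answer to the corresponding query. In [2] they lowered the remainder to $O(\ln\ln m)$ using information thresholds, and outlined a first-order converse. Threshold attacks were extended to other graph models in [3], [4].

These attacks fix the order of the groups before seeing any answer. At the other extreme, an attacker who may query any set of users gains information at the capacity of the channel [6]. Neither line of work gives the value of choosing adaptively among the $n$ groups that actually exist.

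Our first contribution is an attack that exploits this choice. Among $n$ random groups, one can be found that has prescribed memberships for $\Theta(\ln n)$ users. Under noise, the candidates reach a given likelihood at times spread over a window of order $\sqrt{\ln m}$. The attacker can therefore serve about $\ln n\sqrt{\ln m}$ candidates in turn, and so accelerate the last $\ln\ln n+\frac12\ln\ln m$ nats of the search. Since it does not know when the victim's turn begins, this last stage is a problem of asynchronous communication.

Our second contribution is a matching converse. The difficulty is that a strategy may inspect the whole scan and plan many queries ahead. A union bound over transcripts loses a term of order $\ln\ln m$, the order of the term we seek. We approximate the strategy by a small random subtree instead.

Several ingredients come from earlier work:

- Threshold rules for the information density are from [2], [8].
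- The rate of repeated queries is a Gittins index [9].
- The formula for the last stage is the asynchronous capacity of Chandar, Tchamkerten and Tse [7].
- The subtree approximation adapts Maurey's sampling argument [10].

The proofs use only standard probabilistic inequalities and the Bellman equation of optimal stopping.

Section II describes the model. Section III presents the strategy and the bounds, and Section IV concludes. The proofs are in the Appendix.

## II. Problem Formulation

We use the model of [1]. Logarithms are natural.

**Definition 1.** The network is a binary $m\times n$ matrix $(Z_{jk})$, where $Z_{jk}=1$ if user $j$ belongs to group $k$. The attacker knows the scan $G=(U_{jk})$. The pairs $(Z_{jk},U_{jk})$ are independent copies of $(Z,U)$, where
$$P(Z=1)=p,\qquad P(U=0|Z=1)=e_1,\qquad P(U=1|Z=0)=e_2 .$$
The victim $J$ is uniform on the users and independent of both matrices.

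A *group membership* (GM) query on group $k$ returns $Z_{Jk}$ through the channel
$$P(Y=0|Z=1)=f_1,\qquad P(Y=1|Z=0)=f_2,$$
with independent noise in each query. A *user identity* (UID) query names a user $j$ and reveals whether $J=j$.

**Definition 2.** A strategy chooses each query from $G$, the earlier answers and private randomness. Its cost $Q$ is the number of queries up to and including the UID query that names $J$. It is *non-repeating* if it never queries a group twice. The infimum of $\mathbb EQ$ is denoted by $\bar Q$ over all strategies, and by $\bar Q_1$ over non-repeating strategies.

**Example 1.** If the answers are read from a cache that stays fixed during the attack, a repeated query returns the same answer, and the optimal cost is $\bar Q_1$. For the same reason, $\bar Q=\bar Q_1$ when $f_1=f_2=0$.

Let $q_0=P(U=1)$ and $W=P_{Y|U}$. For a Bernoulli($q$) input to $W$, let $W_q$ be the output law and $I(q)$ the mutual information. Thus $P_Y=W_{q_0}$, and we assume $I=I(q_0)>0$. Let $C=I(q^*)$ be the capacity of $W$, and $C_f$ the capacity of $P_{Y|Z}$. Put
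$$d(q)=(1-q)D(W_0\|P_Y)+qD(W_1\|P_Y)=I(q)+D(W_q\|P_Y).$$

A *history* $h$ is the sequence of answers received so far on one group. We write $W(h|u)$ for its probability given $U=u$, and $P(h)$ for its unconditional probability. Only histories with $P(h)>0$ are considered. Let $\pi_h$ be the posterior law of $U$ and $H(h)$ its entropy. The information in one more answer is $\iota(h)=H(h)-\mathbb EH(hY)$.

**Definition 3.** The *index* of a history is
$$I^*(h)=\sup_{\tau\ge1}\frac{H(h)-\mathbb EH(h_\tau)}{\mathbb E\tau},$$
where $\tau$ ranges over stopping rules of finite mean for further queries on the same group, and $h_\tau$ is the resulting history. Put $I^*=I^*(\emptyset)\ge I$.

**Definition 4.** Let $\Lambda=\ln m$, $L=\ln\ln m$, and
$$\ell_1=\ln\ln n,\qquad \ell_2=\begin{cases}L/2,&H(U|Y)>0,\\0,&H(U|Y)=0,\end{cases}\qquad \ell=\ell_1+\ell_2 .$$
The *cost of the last stage* is
$$\Gamma=\min_{0<q<1}\max\left\{\frac{\ell_1}{I(q)},\ \frac{\ell}{d(q)}\right\}.$$

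Throughout, $m\to\infty$ and
$$(\ln m)^{1+1/\kappa}\le n\le\exp\big((\ln m)^{\kappa}\big)$$
for an arbitrary fixed $\kappa\ge1$. This includes every $n=m^{\Theta(1)}$, and it gives $\ell=O(L)$. Implied constants, and the generic positive constant $c$, depend only on $p,e_1,e_2,f_1,f_2,\kappa$.

## III. Expected Number of Queries: A Strategy and Matching Bounds

### A. Staggered Selection Strategy (SSS)

Fix a stopping rule $\tau\ge1$ for querying a single group. Let $\mu$ be the mutual information between $U$ and the resulting history, and put $\lambda=\mu/\mathbb E\tau$. The information density satisfies
$$i(u,h)=\ln\frac{W(h|u)}{P(h)}\le i_{\max}=\ln\frac1{\min(q_0,1-q_0)} .$$

Half of the groups are kept in reserve. The others form $T=\lceil4\Lambda/\mu\rceil$ batches of size $n_0=\lfloor n/2T\rfloor$. Let $k_0=\lfloor\ln n_0/(2i_{\max})\rfloor$, which is $\Theta(\ln n)$. The remaining parameters $q,b,r,r_0$ are specified in the Appendix.

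In each round every user is either *active* or *passive*. All users start passive. Round $t$ is governed by the following rules.

1. **Selection.** Each active user is assigned an independent Bernoulli($q$) bit. The attacker takes the first group in batch $t$ whose scanned entries agree with these bits. Write $U_{jt}$ for the entry of user $j$ in this group, $Y_t$ for the first answer on it, and $h_t$ for its complete history under $\tau$.

2. **Scores.** The score of user $j$ is the sum of $i(U_{jt},h_t)$ over the rounds in which $j$ is passive. Let $s_j$ be the first round in which it is at least $b$.

3. **Hurried rounds.** An *alarm* occurs if the fraction of ones among the last $r_0$ first answers is closer to $W_q(1)$ than to $P_Y(1)$. The $r$ rounds after an alarm are *hurried*. In a hurried round only the first query is sent. In any other round the attacker completes all unfinished histories and updates the scores.

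4. **Admission.** User $j$ is *admitted* if round $s_j$ is not hurried and at most $k_0$ users $j'$ have $s_j-r<s_{j'}\le s_j$. An admitted user is active in rounds $s_j+1,\dots,s_j+r$. Hence at most $k_0$ users are active at once.

5. **Fast test.** After its last active round, $j$ receives a UID query if
$$\sum_t\ln\frac{W(Y_t|U_{jt})}{P_Y(Y_t)}\ge\ell\qquad\text{and}\qquad\sum_t\ln\frac{W(Y_t|U_{jt})}{R^{\mathcal J}_t(Y_t)}\ge\ell_1\ \text{ for all }\mathcal J. \tag{1}$$
The sums run over the active rounds of $j$, and $\mathcal J$ ranges over the subintervals of these rounds. The law $R_t^{\mathcal J}$ is $W_q$ for $t\in\mathcal J$ and $P_Y$ otherwise.

6. **Slow test.** After a round that is not hurried, each user whose score has ever reached $\Lambda$ receives a UID query, unless it has already had one.

If no group in a batch matches, or the batches run out, the attacker *aborts*. It then queries $\lceil c\Lambda\rceil$ reserve groups once each, and sends UID queries in decreasing order of the likelihood of these answers.

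**Theorem 1.** *For all noise parameters,*
$$\bar Q_1\le\frac{\ln m-\ell}{I}+\Gamma+O\big(\sqrt{L\ln L}\big),\qquad \bar Q\le\frac{\ln m-\ell}{I^*}+\Gamma+O\big(\sqrt{L\ln L}\big).$$

*Proof.* See Appendix A.

**Remark 1.** Taking $q=q^*$ shows that $\Gamma\le\ell/C$. So whenever $q_0\ne q^*$, Theorem 1 lies below the leading term $\ln m/I$ of [1], [2] by at least $(1/I-1/C)\,\ell-O(\sqrt{L\ln L})$.

### B. Converse Bounds

The scan is called *exact* if $e_1=e_2=0$. Repetition is called *unprofitable* if $I^*(y)<I$ for both one-letter histories $y$.

**Theorem 2.**

*(a) For all noise parameters,*
$$\bar Q_1\ge\frac{\ln m-\ell}{I}+\Gamma-O(\ln L).$$

*(b) For all noise parameters,*
$$\bar Q\ge\frac{\ln m-\ell}{I^*}+\frac{\ell_1}{C_f}-O(\ln L).$$

*(c) If the scan is exact, and either $f_1=f_2$ or repetition is unprofitable, then*
$$\bar Q\ge\frac{\ln m-\ell}{I^*}+\Gamma-O(\ln L).$$

*Proof.* See Appendix B.

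### C. The Second-Order Expansion

**Theorem 3.** *For all noise parameters,*
$$\bar Q_1=\frac{\ln m-\ell}{I}+\Gamma+O\big(\sqrt{L\ln L}\big).$$
*The same expansion holds for $\bar Q$, with $I^*$ in place of $I$, in each of the following cases:*

1. *the responses are noiseless;*
2. *the scan is exact and $f_1=f_2$;*
3. *the scan is exact and repetition is unprofitable;*
4. *the scan is exact and $\ell/d(q^*)\le\ell_1/C$.*

*Proof.* Combine Theorems 1 and 2. In case 1 we have $\bar Q=\bar Q_1$ and $I^*=I$. In case 4 we have $\Gamma=\ell_1/C=\ell_1/C_f$, so Theorem 2(b) suffices. ∎

**Remark 2.** If $n=m^{\Theta(1)}$ and $H(U|Y)>0$, then
$$\bar Q_1=\frac{\ln m}{I}-\left(\frac{3}{2I}-\min_q\max\Big\{\frac1{I(q)},\frac{3}{2d(q)}\Big\}\right)\ln\ln m+o(\ln\ln m).$$
Without any noise the staggering disappears, and
$$\bar Q=\frac{\ln m-\ln\ln n}{H(Z)}+\frac{\ln\ln n}{\ln2}+O\big(\sqrt{L\ln L}\big).$$

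**Remark 3.** The ratio $\ell_1/\Gamma$ equals the asynchronous capacity of $W$ in [7, Eq. (10)], with idle output law $P_Y$ and timing uncertainty $\ell_2/\ell_1$ per unit of information.

**Example 2.** Take an exact scan, $p=f_1=f_2=0.1$ and $n=m$. Then $I\approx0.1463$, $C\approx0.3681$ and $d(1/2)\approx0.6315$, so $\Gamma=\ell_1/C$. The best rule repeats a query once, exactly when the first answer is 1, and $I^*=(I+0.18\,C)/1.18$. Up to $o(\ln\ln m)$, and with rounded coefficients,
$$\bar Q_1= 6.835\ln m-7.535\ln\ln m,\qquad \bar Q= 5.551\ln m-5.610\ln\ln m .$$
In particular, the optimality of the coefficient $1/I$ asserted in [2] holds for non-repeating strategies, but not in general.

## IV. Conclusion

We have determined the cost of active de-anonymization to second order for non-repeating attacks under arbitrary noise, and for unrestricted attacks in the four cases of Theorem 3. For unrestricted attacks outside those cases, our bounds leave a gap of $\Gamma-\ell_1/C_f=O(\ln\ln m)$, and the exact second-order coefficient remains open.

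## V. Appendix

### A. Proof of Theorem 1

**The stopping rule.** For $\bar Q_1$ take $\tau=1$, so that $\lambda=I$. For $\bar Q$ let
$$V(h)=\sup_{\tau\ge0}\mathbb E\,[H(h)-H(h_\tau)-I^*\tau]\in[0,H(h)]. \tag{2}$$
It satisfies the Bellman equation $V(h)=\max\{0,\ \iota(h)-I^*+\mathbb EV(hY)\}$. At $h=\emptyset$ the second entry is zero, because rules with rate close to $I^*$ have bounded mean.

Let $\tau$ be the first positive time at which the history has $V=0$. The entropy decrease, minus $I^*$ times the number of queries, plus $V$, is a mean-zero martingale up to time $\tau$. Hence $\mathbb E\tau<\infty$ and $\lambda=I^*$.

If $H(U|Y)>0$, some terminal history $h^*$ has positive and distinct probabilities $W(h^*|0)$ and $W(h^*|1)$. This is immediate when $\tau=1$, which covers noiseless responses. If $P_{Y|Z}$ has no zero entry, it follows from $\mu>0$. If $P_{Y|Z}$ has exactly one zero entry, one value of $Z$ always produces the same answer, and we take the terminal history consisting of that answer alone, repeated.

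**The other parameters.** If $q_0=q^*$ or $\ell\le2\ln L$, use only the slow test, with no admissions or alarms. Wald's identity and Steps 1 and 4 below give cost $\Lambda/\lambda+O(1)$. This suffices, since $\Gamma=\ell/I$ when $q_0=q^*$. Assume from now on that neither condition holds.

The function $d$ is the tangent to the concave function $I(\cdot)$ at $q_0$. So a minimizer $q^\circ$ in Definition 4 can be chosen with $q^*$ between $q_0$ and $q^\circ$. With large constants $c$, put
$$\Delta=c\sqrt{L\ln L},\qquad r=\lceil\Gamma+\Delta\rceil,\qquad q=\frac{\Gamma q^\circ+(r-\Gamma)q^*}{r},$$
$$r_0=\lceil c\ln L\rceil,\qquad b=\Lambda-\ell+2\ln L .$$
Then $r=O(L)$ and $|q-q_0|\ge|q^*-q_0|$. By concavity,
$$rI(q)\ge\ell_1+C\Delta,\qquad rd(q)\ge\ell+C\Delta. \tag{3}$$
By Hoeffding's inequality, $r_0$ independent answers of law $P_Y$ raise an alarm with probability at most $L^{-3}$. Likewise, $r_0$ answers of law $W_q$ fail to raise one with probability at most $L^{-3}$.

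**Step 1: an ideal process.** A batch contains no matching group with probability at most $\exp(-n_0e^{-k_0i_{\max}})\le e^{-\sqrt{n_0}}$. In the first matching group, the passive entries are independent Bernoulli($q_0$). So, until it aborts, the attack can be coupled with an ideal process that has unlimited rounds. In that process all entries are independent given the past, with parameter $q$ for active users and $q_0$ for passive users.

Step 5 shows that the ideal process exceeds $T$ rounds with probability $O(1/\Lambda)$. Hence the attack aborts with probability $O(1/\Lambda)$. After aborting, a given false user has likelihood at least that of the victim with probability at most $\beta_0^{c\Lambda}$, where
$$\beta_0=\sum_y\Big(\sum_uP_U(u)\sqrt{W(y|u)}\Big)^2<1 .$$
For large $c$, an abort thus costs $O(\Lambda)$ in expectation and contributes $O(1)$ overall.

We now analyze the ideal process, continuing it even after the victim is named. Let $\mathcal F_t$ contain $J$ and the entries and complete histories of the first $t$ rounds.

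**Step 2: few users compete with the victim.** Let $\sigma=s_J$. Let $\sigma^-$ be the first round in which the victim's score is at least $b-(r+r_0+1)i_{\max}$. Then $\sigma^-<\sigma-r-r_0$, and Wald's identity gives $\mathbb E(\sigma-\sigma^-)=O(L)$. Put $\sigma^+=\sigma+r$ if the victim is admitted, and $\sigma^+=\sigma$ otherwise.

Let $N_c$ be the number of false users with $\sigma^-\le s_j\le\sigma^+$. We claim that
$$\mathbb EN_c=O(e^{\ell_1}/L). \tag{4}$$

Draw in advance a passive and an active entry for every user and round, together with the corresponding histories for the victim. Let $(\tilde h_t)$ be the sequence of histories that results if the victim is admitted. It depends only on the victim's data, as do $\sigma^-$ and $\sigma$. It agrees with $(h_t)$ up to round $\sigma^+$.

For a false user $j$, let $\tilde s_j$ be the crossing time computed from its passive entries and $(\tilde h_t)$. Then $s_j=\tilde s_j$ whenever $s_j\le\sigma^+$. A change of measure gives
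$$P(\tilde s_j=t\mid\text{victim's data})\le e^{-b}\,P'\Big(b\le\sum_{s\le t}i(U'_s,\tilde h_s)\le b+i_{\max}\Big),$$
where under $P'$ the variables $U'_s$ are independent with laws $\pi_{\tilde h_s}$.

For $t\ge\sigma^-$, the probability on the right is $O(e^{-\ell_2})$ outside an event of probability $e^{-\Omega(\Lambda)}$. This is trivial if $\ell_2=0$. Otherwise, note that $\sigma^-\ge\Lambda/(2i_{\max})$. Outside such an event, the first $\lfloor\Lambda/(2i_{\max})\rfloor$ histories include $\Omega(\Lambda)$ copies of $h^*$. These contribute a nondegenerate scaled binomial variable, whose atoms have mass $O(\Lambda^{-1/2})$.

On the exceptional event, the conditional mean of $N_c$ is at most $me^{-b}=\Lambda^{O(1)}$. Summing over $\sigma^-\le t\le\sigma+r$ gives $\mathbb EN_c=O(Lme^{-b-\ell_2})+o(1)$, which is (4).

**Step 3: the fast test usually succeeds.** Say that *failure* occurs if the victim is not admitted, or there is no alarm in round $\sigma+r_0$, or the victim violates (1).

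The victim is admitted unless $N_c\ge k_0$ or an alarm occurs in rounds $\sigma-r,\dots,\sigma-1$. The first event has probability $O(1/L)$ by (4). An alarm of the second kind is raised by the $r_0$ passive rounds following some $t\in[\sigma^-,\sigma)$. Its probability is therefore at most $L^{-3}\mathbb E(\sigma-\sigma^-)=O(L^{-2})$.

Once the victim is admitted, its active rounds are independent and identically distributed. The alarm in round $\sigma+r_0$ is missed with probability at most $L^{-3}$. By (3), and since $d(q)\ge I(q)$, each sum in (1) has mean at least $C\Delta$ above its threshold.

The summands have exponential tails uniformly in $q$. Indeed, those with denominator $P_Y$ are bounded. The others are differences of the variables $-\ln P(U)$ and $-\ln P(U|Y)$, computed for a Bernoulli($q$) input, and each of these exceeds $z$ with probability at most $2e^{-z}$. Bernstein's inequality and a union bound over the $O(L^2)$ sums show that (1) fails with probability $O(1/L)$. Thus
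$$P(\text{failure})=O(1/L).$$

**Step 4: false UID queries.** For a false user, the exponential of the score is a nonnegative martingale starting at 1. By Ville's inequality, at most one false user passes the slow test in expectation, and at most $me^{-b}$ have $s_j<\infty$.

Let $R_t=W_q$ if the victim is active in round $t$, and $R_t=P_Y$ otherwise. Given $\mathcal F_{t-1}$, the answer $Y_t$ has law $R_t$ and is independent of the false users' entries. Hence, for an admitted false user $j$, the product
$$M_j=\prod_{t=s_j+1}^{s_j+r}\frac{W(Y_t|U_{jt})}{R_t(Y_t)}$$
satisfies $\mathbb E[M_j|\mathcal F_{s_j}]\le1$.

The event $\{\sigma^-\le s_j\le\sigma^+\}$ belongs to $\mathcal F_{s_j}$. On this event, passing (1) forces $M_j\ge e^{\ell_1}$. Off it, the victim is passive whenever $j$ is active, and passing (1) forces $M_j\ge e^{\ell}$. So the expected number of false users who pass the fast test is at most
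$$e^{-\ell_1}\mathbb EN_c+me^{-b-\ell}=O(1/L).$$

**Step 5: the total cost.** Without failure, rounds $\sigma+r_0+1,\dots,\sigma+r$ are hurried, and the victim is named at their end. The number of GM queries is then at most $\sum_{t\le\sigma+r_0}|h_t|+r$. By Wald's identity, this quantity has mean at most
$$\frac{b+i_{\max}}{\lambda}+O(r_0)+r .$$

Failure is determined by $\mathcal F_{\sigma^+}$. An active round has expected cost $O(1)$ even when conditioned on its entry and first answer. After $\sigma^+$, the victim's score reaches $\Lambda$ within $O(L)$ rounds in expectation. Each later block of $r+r_0$ rounds is followed by a round that is not hurried with conditional probability at least $1-rL^{-3}\ge1/2$. So failure adds $O(L)\cdot P(\text{failure})=O(1)$ to the mean.

The variable $i(U,h)$ has finite variance. By Chebyshev's inequality, $\lceil2\Lambda/\mu\rceil$ passive rounds bring the victim's score to $\Lambda$ with probability $1-O(1/\Lambda)$. Together with the geometric waiting time just described, this gives the bound on the number of rounds used in Step 1.

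Adding the contributions gives $\mathbb EQ\le(\Lambda-\ell)/\lambda+\Gamma+O(\sqrt{L\ln L})$. ∎

### B. Proof of Theorem 2

Put $\lambda=I$ in case (a) and $\lambda=I^*$ otherwise. If $H(U|Y)=0$, the responses are noiseless and all three statements reduce to (a), so we then consider only (a). By conditioning on its randomness, we may assume that the strategy is deterministic. We may also assume $\mathbb EQ<\infty$. Write $Q=N+K$, where $N$ counts GM queries and $K$ counts UID queries.

For fixed $G$, run the strategy with every UID query answered negatively. Its GM queries form a binary tree $\mathcal T(G)$ whose nodes are labeled by groups. Extend any short branch to depth $t_{\max}=\lceil2\Lambda/\lambda\rceil$ using unqueried groups. The attack follows this tree for $N$ steps, and we continue to generate answers afterwards.

A *transcript* $v_t$ lists the first $t$ groups and answers. Let $h_k(t)$ be the history of group $k$ in it. For a row $x\in\{0,1\}^n$, define
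$$W(v_t|x)=\prod_kW(h_k(t)|x_k),\qquad P(v_t)=\prod_kP(h_k(t)),\qquad S_t=\ln\frac{W(v_t|x)}{P(v_t)} .$$

In the *real* experiment, $x$ is the victim's row of $G$. In the *independent* experiment, $x$ is a fresh Bernoulli($q_0$) row, independent of $G$. In both, the answers have law $W(\cdot|x)$ on $\mathcal T(G)$. We denote the independent experiment by $P^\circ$ and $\mathbb E^\circ$.

#### 1) A score with constant drift

**Lemma 1.** *There are a set $\mathcal B$ of nonempty histories, a constant $\eta\in(0,\lambda/2]$, and a function $V$ with $0\le V\le H$ and $V(\emptyset)=0$, such that*
$$\iota(h)+\mathbb EV(hY)-V(h)\le\lambda-\eta\,\mathbb 1\{h\in\mathcal B\} \tag{5}$$
*at every history $h$ where a query is allowed. In cases (a) and (c), at each such $h\notin\mathcal B$, the law $P(\cdot|h)$ of the next answer is either $P_Y$ or, when $f_1=f_2$ in (c), a mixture of $W_p$ and $W_{1-p}$.*

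*Proof.* In (a) only $h=\emptyset$ is allowed, and we take $V=0$. In (b) we take the function (2). In both cases $\mathcal B$ is empty.

Suppose that repetition is unprofitable, so that $I^*=I$. Let $\mathcal B$ consist of all nonempty histories, and put $\lambda-\eta=\max\{I/2,I^*(0),I^*(1)\}$. On $\mathcal B$, define $V$ by (2) with $\lambda-\eta$ in place of $I^*$. Then $V$ vanishes on one-letter histories, and (5) follows.

It remains to treat an exact scan with $f_1=f_2=f$. After relabeling, $p\le1/2$ and $0<f<1/2$. The log-odds $\omega$ of $\pi_h$ lie on the lattice $\omega_i=-a+i\beta$, where $a=\ln\frac{1-p}p$ and $\beta=\ln\frac{1-f}f$. They move from $\omega$ to $\omega\pm\beta$ with probability
$$\frac{\cosh((\omega\pm\beta)/2)}{2\cosh(\omega/2)\cosh(\beta/2)} .$$

Put $z=\tanh^2(\omega/2)$ and $\rho_j=(1-2f)^{2j}/(2j(2j-1))$. The power series of the binary entropy gives $\iota=\sum_{j\ge1}\rho_j(1-z^j)$. Since $\sum_{i\ge j}\rho_i\le2j\rho_j$, comparing coefficients gives $\iota/(1-z)\le-2\,d\iota/dz$. Hence $\iota\,(1-z)^{-1/2}=\iota\cosh(\omega/2)$ is nonincreasing in $|\omega|$. It follows that both $\iota(\omega)$ and
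$$g(\omega)=\cosh(\omega/2)\,(\iota(\omega)-\lambda)$$
are strictly decreasing in $|\omega|$.

Let $\mathcal B=\{|\omega|>a\}$, and let $\omega_l$ be the last lattice point outside $\mathcal B$. Define $V$ by (2), using only rules that stop on $\mathcal B$. Then $V$ vanishes on $\mathcal B$ and at $\omega_0$, and (5) holds off $\mathcal B$. At points of $\mathcal B$ other than $\omega_{l+1}$, the left side of (5) is
$$\iota(\omega)\le\max\{\iota(\omega_{-1}),\iota(\omega_{l+1})\}<I\le\lambda .$$

For $\omega_{l+1}$, let $j\in[0,l]$ be the largest index with $V(\omega_j)=0$, and put $M=l+1-j$. Write
$$g_i=g(\omega_{j+i}),\qquad u_i=\cosh(\omega_{j+i}/2)V(\omega_{j+i}),\qquad \chi=2\cosh(\beta/2),\qquad s_i=\sinh(i\beta/2).$$
Then $u_0=u_M=0$. The Bellman equation gives $g_0+u_1/\chi\le0$, and $u_i=g_i+(u_{i-1}+u_{i+1})/\chi$ for $0<i<M$. Because $s_{i-1}+s_{i+1}=\chi s_i$,
$$\sum_{i=0}^Ms_{M-i}\,g_i=s_M\Big(g_0+\frac{u_1}\chi\Big),\qquad\sum_{i=0}^Ms_i\,g_i=s_M\Big(g_M+\frac{u_{M-1}}\chi\Big).$$
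Since $\omega_j+\omega_{l+1}>0$, we have $g_i>g_{M-i}$ for $i<M/2$. So the second sum is strictly smaller than the first, and $g_M+u_{M-1}/\chi<0$. This says that the left side of (5) is below $\lambda$ at $\omega_{l+1}$, so a suitable $\eta$ exists. Finally, off $\mathcal B$ we have $\pi_h(1)\in[p,1-p]$, which gives the last assertion. ∎

A query sent at a history in $\mathcal B$ is called *wasteful*. Let $B_t$ be the number of wasteful queries among the first $t$.

We next construct a bounded version of the log-likelihood ratio. Choose $0<\varepsilon\le\min(q_0,1-q_0)$ such that $H(h)>\lambda/2$ implies $\pi_{hy}(u)\in\{0\}\cup[\varepsilon,1]$ for all $y$ and $u$. This is possible because an answer either determines $Z$, or multiplies each posterior probability by at least a fixed positive constant. Define
$$\tilde H(h)=-\sum_u\pi_h(u)\ln\max\{\pi_h(u),\varepsilon\},\qquad \tilde V=\min\{H-V,\tilde H\},$$
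$$\psi(h,u)=\ln\frac{\max\{\pi_h(u),\varepsilon\}}{P_U(u)}+\tilde H(h)-\tilde V(h),\qquad \delta(h)=\lambda-\tilde V(h)+\mathbb E\tilde V(hY).$$

The functions $\psi$ and $\delta$ are bounded. Also $\psi(\emptyset,u)=0$ and $\psi(h,u)\ge i(u,h)$.

We have $\delta(h)\ge\eta\mathbb 1\{h\in\mathcal B\}$ at every allowed history. If $H(h)\le\lambda/2$, this follows from $0\le\tilde V\le H$. Otherwise $\tilde V=H-V$ at the successors of $h$, and it follows from (5).

The posterior mean of $\psi(h,U)$ is $-\sum_u\pi_h(u)\ln P_U(u)-\tilde V(h)$, and its first term is a martingale. Therefore
$$\mathbb E[\psi(hY,U)-\psi(h,U)\mid h]=\lambda-\delta(h).$$

Let $h^{(s)}$ be the history at which the $s$th query is sent, and put
$$X_t=\sum_k\psi(h_k(t),x_k)+\sum_{s\le t}\delta(h^{(s)}).$$
This process has bounded increments and satisfies
$$X_t\ge S_t+\eta B_t,\qquad\mathbb E^\circ[X_t-X_{t-1}\mid G,v_{t-1}]=\lambda. \tag{6}$$
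Let $\sigma_a$ be the first time $t\ge0$ with $X_t\ge a$, truncated at $t_{\max}$.

**Lemma 2.** *In the independent experiment:*

*(i) With probability at least $1-\Lambda^{-10}$, we have $|X_{t+s}-X_t-\lambda s|\le c\sqrt{sL}$ for all $0\le t<t+s\le t_{\max}$.*

*(ii) $\lambda\,\mathbb E^\circ\sigma_a\ge a-O(1)$, uniformly for $a\le\Lambda$.*

*Proof.* Condition on $G$. Given a transcript, the coordinates of $x$ are independent.

(i) Given $v_{t+s}$, the difference $X_{t+s}-X_t$ is a constant plus at most $s$ independent bounded terms. Its conditional mean minus $\lambda s$ is a martingale in $s$, by (6). This martingale has bounded increments, since each step affects only one group. The inequalities of Hoeffding and Azuma, with a union bound over $t$ and $s$, give (i).

(ii) Put $\phi(a)=\mathbb E^\circ\sigma_a$ and $c_0=1+2\sup|\psi|$. By (i), $\mathbb E^\circ X_{\sigma_a}\ge a-1$. Optional stopping does not apply directly, because $\sigma_a$ depends on $x$.

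Let $k$ be the group queried at step $t$. Let $\mathcal A_t$ be the event $\{\sigma_a\ge t\}$ evaluated with $x_k$ replaced by 0. Given $v_{t-1}$, this event is independent of $X_t-X_{t-1}$, so
$$\mathbb E^\circ[(X_t-X_{t-1}-\lambda)\mathbb 1_{\mathcal A_t}]=0 .$$
Both $\mathcal A_t$ and $\{\sigma_a\ge t\}$ contain $\{\sigma_{a-c_0}\ge t\}$ and are contained in $\{\sigma_{a+c_0}\ge t\}$. Summing over $t$ gives, for a constant $c_1$,
$$a-1\le\lambda\phi(a)+c_1\big(\phi(a+c_0)-\phi(a-c_0)\big).$$
Put $e(a)=a-\lambda\phi(a)$. Using $\phi(a)\le\phi(a+c_0)$, we get
$$e(a+c_0)\le\frac{c_1}{\lambda+c_1}\,e(a-c_0)+O(1).$$
Since $e(a)\le0$ for $a\le0$, induction shows that $e$ is bounded above. ∎

#### 2) From the independent to the real experiment

**Lemma 3.** *Let $0\le t_1\le t_2\le t_{\max}$ and $1\le a_1\le a_2$. For each row $x$, let $\vartheta\le t_2$ be a stopping rule on transcripts, and let $F\in[0,1]$ be a function of $x$ and $v_\vartheta$. Assume that neither depends on $G$, and that $F>0$ implies*
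$$\vartheta\ge t_1,\qquad e^{S_{t_1}}\le a_1,\qquad e^{S_\vartheta}\le a_2 .$$
*Then, with $A=a_1t_1+a_2(t_2-t_1)$,*
$$|\mathbb EF-\mathbb E^\circ F|=O\big((A\ln(2n)/m)^{1/4}\big).$$

*Proof.* We may assume $0<A\ln(2n)\le m$. Put $M=(m/(A\ln2n))^{1/2}\ge1$. For a tree $\mathcal T$, let $f_{\mathcal T}(x)$ be the mean of $F$ under $W(\cdot|x)$. Equivalently, it is the mean of $\zeta=e^{S_\vartheta}F$ under the law $P$ on paths of length $t_2$.

Sample $\lceil Ma_1\rceil$ independent trunks of length $t_1$ from $P$. Give each trunk $\lceil a_2/a_1\rceil$ conditionally independent continuations to length $t_2$. Let $\hat f(x)$ be the average of $\zeta$ over the resulting paths. It is an unbiased estimate of $f_{\mathcal T}(x)$.

We have $\zeta\le a_2$, $\mathbb E_P[\zeta|v_{t_1}]\le a_1$ and $\mathbb E_P\zeta\le1$. The law of total variance gives
$$\operatorname{Var}\hat f(x)\le\frac{a_1}{Ma_1}+\frac{a_2}{Ma_2}=\frac2M\qquad\text{for every }x .$$
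Clip $\hat f$ to $[0,1]$. By averaging, for each $G$ there is a sample from $\mathcal T(G)$ with the following property. The mean of $|\hat f-f_{\mathcal T(G)}|$ over the rows of $G$, plus its mean over a fresh row, is at most $2\sqrt{2/M}$.

The function $\hat f$ is determined by at most $4MA$ pairs of a group and an answer. It therefore belongs to a fixed class of at most $(2n)^{4MA}$ functions. The $m$ rows of $G$ are independent. By Hoeffding's maximal inequality, the largest difference between empirical and true means over this class has expectation $O(\sqrt{MA\ln(2n)/m})$.

Finally, $\mathbb EF$ is the expected empirical mean of $f_{\mathcal T(G)}$, and $\mathbb E^\circ F$ is its expected true mean. Both errors above are $O(M^{-1/2})$, which proves the lemma. ∎

For this proof we set
$$b'=\Lambda-\ell-20L,\qquad b=\Lambda-\ell-5\ln L,\qquad\sigma'=\sigma_{b'} .$$
By Lemma 2(i), there are an integer $D=O(L)$ and an integer interval $\mathcal W$ of length $O(\sqrt{\Lambda L})$ around $b'/\lambda$ such that
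$$P^\circ(\sigma'\in\mathcal W,\ \sigma_b-\sigma'\le D)\ge1-\Lambda^{-10}.$$
Define
$$\theta=\begin{cases}\min\{\sigma_b,\sigma'+D\},&\sigma'\in\mathcal W,\\ \sigma',&\text{otherwise.}\end{cases}$$
Then $\lambda\mathbb E^\circ\theta\ge b-O(1)$ by Lemma 2(ii), and (6) gives
$$S_\theta\le b-\eta B_\theta+O(1). \tag{7}$$

First apply Lemma 3 with $\vartheta=\sigma'$, $t_1=0$, $t_2=t_{\max}$, $a_1=1$ and $a_2=O(e^{b'})$. Here $A\ln(2n)/m=O(\Lambda^{-19})$. Taking $F=\sigma'/t_{\max}$ and $F=\mathbb 1\{\sigma'\notin\mathcal W\}$ yields
$$\mathbb E\sigma'=\mathbb E^\circ\sigma'+o(1),\qquad P(\sigma'\notin\mathcal W)=O(\Lambda^{-4}).$$

Next take $F=(\theta-\sigma')/D$. If $H(U|Y)>0$, apply Lemma 3 with
$$t_1=\min\mathcal W,\quad t_2=\max\mathcal W+D,\quad\vartheta=\min\{\theta,t_2\},\quad a_1=O(e^{b'}),\quad a_2=O(e^b).$$
Now $A=O(\sqrt{\Lambda L}\,e^b)$, so $A\ln(2n)/m=O(L^{-9/2})$. Hence $|\mathbb EF-\mathbb E^\circ F|=O(L^{-9/8})$.

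If $H(U|Y)=0$, then $X_t=-\ln P(v_t)$, so $\theta$ and $F$ depend only on the answers. The tree cut at $\theta$ has a fixed shape with $O(e^b)$ nodes, since every leaf has probability $\Omega(e^{-b})$. Hoeffding's maximal inequality over its $n^{O(e^b)}$ labelings gives $|\mathbb EF-\mathbb E^\circ F|=O(L^{-5/2})$.

In both cases we conclude that, in the real experiment,
$$\mathbb E\theta\ge b/\lambda-O(1). \tag{8}$$

#### 3) The attack rarely ends before $\theta$

Fix $G$ and $l$. The transcripts at which the $l$th UID query is sent form a prefix-free set, and each of them determines the user who is named. If $N<\sigma_a$, then $S_N<a$. Hence
$$P(N<\sigma_a,\ K\le l)\le l\,e^a/m .$$
Use this with $(a,l)=(b',\lceil\Lambda^3\rceil)$ and with $(a,l)=(b,\lceil L^2\rceil)$, and bound $P(K>l)$ by $\mathbb EK/l$. For large $m$ we obtain
$$\mathbb E(\theta-N)^+\le t_{\max}P(N<\sigma')+D\,P(N<\sigma_b)\le\tfrac12\mathbb EK+O(1). \tag{9}$$

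#### 4) The last stage

Put $N'=\max\{N,\theta\}$. Let $\mathsf R_i$ be probability laws on answer sequences, possibly depending on $G$, and let $\nu_i$ be positive weights of total mass at most 1. For any random index $\hat\imath$,
$$\mathbb E\ln\frac{W(v_{N'}|x)}{\mathsf R_{\hat\imath}(v_{N'})}\ge\Lambda-\mathbb E\ln\frac1{\nu_{\hat\imath}}-\mathcal K,\qquad\text{where }\mathcal K=\mathbb E\ln K(K+1). \tag{10}$$
Indeed, for fixed $G$ and $l$, the values of $v_{N'}$ compatible with $K=l$ form a prefix-free set, and each determines $J$. Therefore
$$\mathbb E\,\frac{m\,\nu_{\hat\imath}\,\mathsf R_{\hat\imath}(v_{N'})}{K(K+1)\,W(v_{N'}|x)}\le\sum_i\nu_i\sum_l\frac1{l(l+1)}\le1,$$
and Jensen's inequality gives (10).

We first use laws $\mathsf R_s$ that follow $P$ for $s$ steps and then switch to another rule, with $\hat\imath=\theta$. Spread half of the weight uniformly over $[\min\mathcal W,\max\mathcal W+D]$, and half uniformly over $[0,t_{\max}]$. If $H(U|Y)>0$, this gives
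$$\mathbb E\ln(1/\nu_\theta)\le\ell_2+\tfrac12\ln L+O(1).$$
If $H(U|Y)=0$, then $\theta$ is a function of the transcript, and a single law of weight 1 suffices. In either case, (7) and (10) give
$$\mathbb E\sum_{\theta<t\le N'}\ln\frac{P(Y_t|G,J,v_{t-1})}{\mathsf R_\theta(Y_t|v_{t-1})}\ge\ell_1-\mathcal K-O(1). \tag{11}$$

*Case (b).* After the switch, use the capacity-achieving output law of $P_{Y|Z}$. By convexity of divergence, each term of (11) has conditional mean at most $C_f$. Hence
$$\mathbb E(N'-\theta)\ge\ell_1/C_f-O(\mathcal K+1). \tag{12}$$

*Cases (a) and (c).* Let $U_t$ be the victim's scanned entry in the group queried at step $t$. Given $G$, $J$ and $v_{t-1}$, the answer $Y_t$ has law $W(\cdot|U_t)$, because either the group is new or the scan is exact. For $t>\theta$, put
$$q_t=P(U_t=1\mid G,\ v_{t-1},\ \theta,\ N'\ge t).$$
Let $\mathsf R_s$ use $W_{q_t}$ after step $s$, with $q_t$ evaluated at $\theta=s$. Then (11) becomes
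$$\mathbb E\sum_{\theta<t\le N'}I(q_t)\ge\ell_1-\mathcal K-O(1). \tag{13}$$

Now apply (10) to a second family. Let $\mathsf R_i$ follow $P$ before the $i$th wasteful query, and use $W_{q^*}$ from that query on. Take $\nu_i=1/(i(i+1))$ and $\hat\imath=B_\theta+1$. The term $\eta B_\theta$ in (7) absorbs $\ln(1/\nu_{\hat\imath})$ up to a constant, so
$$\mathbb E\sum_{\theta<t\le N'}d_t\ge\ell-\mathcal K-O(1). \tag{14}$$
Here, before the switch,
$$d_t=(1-q_t)D\big(W_0\,\|\,P(\cdot|h^{(t)})\big)+q_tD\big(W_1\,\|\,P(\cdot|h^{(t)})\big),$$
and from the switch on, $d_t=C$.

The set of points lying coordinatewise below some $(I(q),d(q))$ is convex, and $(\ell_1,\ell)/\Gamma$ is on its boundary. A supporting line gives $\alpha,\gamma\ge0$ with
$$\alpha\ell_1+\gamma\ell=\Gamma,\qquad\alpha I(q)+\gamma d(q)\le1\ \text{ for all }q .$$
Taking $q=q^*$ shows that $(\alpha+\gamma)C\le1$.

We claim that $\alpha I(q_t)+\gamma d_t\le1$ for every $t>\theta$. From the switch on, this follows from $I(q_t)\le C$. Before the switch, the query is not wasteful. By Lemma 1, either $d_t=d(q_t)$, or the channel is symmetric and $d_t\le\max\{d(q_t),d(1-q_t)\}$ by convexity. In the symmetric case $I(q_t)=I(1-q_t)$, so the claim follows.

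Adding $\alpha$ times (13) to $\gamma$ times (14) now gives
$$\mathbb E(N'-\theta)\ge\Gamma-O(\mathcal K+1). \tag{15}$$

Finally,
$$Q=\theta+(N'-\theta)-(\theta-N)^++K .$$
For any constant $c$ we have $c\,\mathcal K\le\frac12\mathbb EK+O(1)$. Combining (8), (9) and (15) yields
$$\mathbb EQ\ge\frac{\Lambda-\ell-5\ln L}{\lambda}+\Gamma-O(1),$$
which proves (a) and (c). Using (12) in place of (15) proves (b). ∎
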